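\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}

\title{On sparse random circulant Bernoulli matrices\\ and gaps between primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when Miller's asymptotic formula for the singularity probability of an $n\times n$ circulant Bernoulli matrix remains valid if the parameter $q\le\frac12$ varies with $n$. For $q=n^{-\alpha}$, it fails along some sequence of $n$ if and only if $\alpha=\frac12$ or $\frac23\le\alpha\le1$. As $nq\to\infty$, the worst factor by which it can be wrong lies strictly between $1$ and $1.84$, and exceeds $\frac32$ if and only if there are infinitely many twin primes.
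\end{abstract}

\section{Introduction}

A discrete random matrix usually has one dominant reason for being singular. Once that reason has been identified for dense matrices, it is natural to ask how sparse the matrix can become before others compete with it. This paper answers the question for circulant Bernoulli matrices, where the answer depends on the gaps between prime numbers.

For matrices with $n^2$ independent Bernoulli entries of parameter $q$, the dominant reason is very stable. Tikhomirov \cite{T} found the exponential rate of the singularity probability for fixed $q\le\frac12$. Jain, Sah and Sawhney \cite{JSS} showed that for fixed $q<\frac12$ this probability is asymptotic to that of a zero row or column. Litvak and Tikhomirov \cite{LT} proved the same throughout the range $C\frac{\log n}{n}\le q\le\frac1C$, where $C$ is an absolute constant.

Let $P_q(n)$ be the singularity probability of the $n\times n$ circulant matrix generated by independent entries which equal $1$ with probability $q$ and $0$ otherwise. Write $\phi_q(k,m)=\binom mkq^k(1-q)^{m-k}$, and let $p=p(n)$ be the least prime factor of $n$. Following work of Meckes \cite{Me} on sign matrices, Miller \cite[Theorem 1]{Mi} proved that for \emph{fixed} $q\in(0,1)$,
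\begin{equation}\label{eq:miller}
P_q(n)\sim\sum_{k=0}^{n/p}\phi_q(k,n/p)^p\qquad(n\to\infty).
\end{equation}
The right side is the probability that the eigenvalue attached to a primitive $p$th root of unity vanishes. In the sparse setting, Beker \cite{B} studied the spectrum and determinant of circulant matrices with a fixed number of ones per row. Kalogirou \cite{K} showed that a random lacunary $0,1$-polynomial with many terms is unlikely to have a cyclotomic factor. To our knowledge, no asymptotic formula for $P_q(n)$ with $q\to0$ and general $n$ has been given.

We find the exact range of validity of \eqref{eq:miller}. Let $\rho_q(n)\ge1$ be the ratio of its left side to its right side. Both sides are unchanged by $q\mapsto1-q$, so we always assume $0<q\le\frac12$. If $n$ is prime, then $\rho_q(n)=1$. If $n$ is composite, let $p+h$ be its least divisor exceeding $p$, and put
\[
\mu=\frac{nq}{p}.
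\]
This is the expected number of ones in the first row whose positions lie in a given residue class modulo $p$.

\begin{thm}\label{thm:main}
Let $n\to\infty$ along any sequence of composite integers, and let $q=q(n)\in(0,\frac12]$.
\begin{enumerate}
\item Formula \eqref{eq:miller} holds if and only if $\dfrac{\min\{\mu^p,\mu^{-1}\}}{h}\to0$.
\item If $nq+p\to\infty$, then
\[
P_q(n)\sim(1-q)^n+\sum_{\substack{r\mid n\\ r\text{ prime}}}\ \sum_{k=1}^{n/r}\phi_q(k,n/r)^r .
\]
\end{enumerate}
\end{thm}

When $q$ is a power of $n$, the set of exceptional exponents has an isolated point.

\begin{cor}\label{cor:exp}
Fix $\alpha>0$ and let $q=n^{-\alpha}$. Then \eqref{eq:miller} holds as $n\to\infty$ through all integers if and only if
\[
\alpha\notin\left\{\tfrac12\right\}\cup\left[\tfrac23,1\right].
\]
\end{cor}

The counterexamples with $\alpha<1$ rest on Zhang's theorem on bounded gaps between primes \cite{Z}. This is unavoidable, since the proof shows that failure for a single $\alpha<1$ implies bounded gaps. The next theorem gives an error term for \eqref{eq:miller}, together with a lower bound which matches it at products of twin primes.

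\begin{thm}\label{thm:rate}
There is an absolute constant $C$ such that, for all $n\ge2$ and $0<q\le\frac12$,
\[
1\le\rho_q(n)\le1+\frac{C}{1+q\sqrt n}.
\]
If $n=p(p+h)$ is a product of two primes with $0<h\le p$, and $n^{-1/2}\le q\le\frac12$, then
\[
\rho_q(n)-1=\Theta\big((q\sqrt n)^{-h/2}\big),
\]
with constants depending only on $h$.
\end{thm}

Thus \eqref{eq:miller} is never wrong by more than a constant factor. We identify that factor when the expected number of ones tends to infinity. Call a finite set $H\subseteq\Z_{\ge0}$ \emph{recurrent} if $0\in H$ and there are infinitely many $p$ for which all the numbers $p+j$, $j\in H$, are prime.

\begin{thm}\label{thm:kappa}
Let $\kappa=\lim_{L\to\infty}\sup\{\rho_q(n):q\le\frac12,\ nq\ge L\}$. Then
\[
\kappa=\sup_{H\text{ recurrent}}\ \sum_{j\in H}\left(\frac2e\right)^j .
\]
In particular $1<\kappa<1.84$, and $\kappa>\frac32$ if and only if there are infinitely many twin primes.
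\end{thm}

The mechanism is as follows. Suppose that $p$ is large and $\mu\in(1,2)$ is fixed. The sum in \eqref{eq:miller} is then dominated by the term $k=1$, which describes a row with a single one in each class modulo $p$. Doing the same modulo a prime divisor $p+j$ costs only a further factor of about $(\mu/e)^j$. For a product of two primes this can be extracted from Miller's exact formula \eqref{eq:pr} below. The main work is to control all the other divisors uniformly in $q$. Their number cannot be bounded in terms of $nq$, so we need estimates which are summable over all positive integers.

Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:bounds} contains the summable estimates for a single eigenvalue. Section \ref{sec:sums} compares the contributions of two prime divisors. The theorems are proved in Section \ref{sec:main}, which ends with signed matrices and with an example showing that $\rho$ is unbounded over general entry distributions.

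\section{Preliminaries}\label{sec:prelim}

Let $(c_0,\dots,c_{n-1})$ be the first row, let $f(x)=\sum_jc_jx^j$, and let $|f|$ be the number of ones. For $d\mid n$ put $\zeta_d=e^{2\pi i/d}$ and
\[
\cP_d=\{f(\zeta_d)=0\},\qquad P_q(d,n)=\PP[\cP_d].
\]
The eigenvalues of the matrix are the values of $f$ at the $n$th roots of unity, and $\cP_1=\{f=0\}$ is contained in every $\cP_d$. By Galois conjugation, the matrix is singular exactly when $\cP_d$ occurs for some divisor $d>1$.

The letter $r$ always denotes a prime divisor of $n$. The event $\cP_r$ says that all classes modulo $r$ contain equally many ones. It therefore implies that $r$ divides $|f|$, and
\begin{equation}\label{eq:prime}
P_q(r,n)=\sum_{k=0}^{n/r}\phi_q(k,n/r)^r,
\end{equation}
as in \cite[Section 3]{Mi}. In particular $\rho_q(n)=P_q(n)/P_q(p,n)$. If $n=pr$ with $p\ne r$, then \cite[Lemma 2]{Mi} gives
\begin{equation}\label{eq:pr}
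P_q(n)=P_q(p,n)+P_q(r,n)-q^n-(1-q)^n.
\end{equation}

From now on $n$ is composite, so that $n\ge p^2$. We use the parameters
\[
t=\frac q{1-q},\qquad\Lambda=nt,\qquad v=nq(1-q),\qquad\sigma=\sqrt{v/p},\qquad Z=(1-q)^n .
\]
They satisfy
\begin{gather*}
\mu/2\le\sigma^2\le\mu,\qquad p\mu\le\Lambda\le2p\mu\le4v,\\
e^{-\Lambda}\le Z\le e^{-v},\qquad pq\le q\sqrt n\le\mu .
\end{gather*}
A given row with $k$ ones has probability $Zt^k$. We can rewrite \eqref{eq:prime} as
\begin{equation}\label{eq:W}
P_q(r,n)=Z(1+W_r),\qquad W_r=\sum_{k\ge1}w_k(r)^r,\qquad w_k(r)=\binom{n/r}{k}t^k .
\end{equation}

For Euler's function we use the standard facts $\varphi(d)\ge\sqrt{d/2}$ and $\sum_{d\ge1}\varphi(d)^{-3/2}<\infty$. A composite divisor $d$ of $n$ is divisible by a product of two primes, possibly equal, which are both at least $p$. Hence
\begin{equation}\label{eq:phi}
\varphi(d)\ge p(p-1)\qquad(d\mid n,\ d\text{ composite}).
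\end{equation}

The first assertion below is a special case of a theorem of Lam and Leung \cite{LL}.

\begin{lem}\label{lem:weight}
If the matrix is singular and $f\ne0$, then $|f|\ge p$. If moreover $|f|=2$ and $4\nmid n$, then $p=2$ and $\cP_2$ occurs.
\end{lem}
\begin{proof}
Suppose that $f(\zeta_d)=z_1+\dots+z_k=0$, where the $z_i$ are powers of $\zeta_d$ and $1\le k<p$. The integers $1,\dots,k$ are coprime to $d$, so conjugation gives $\sum_iz_i^j=0$ for $1\le j\le k$. Newton's identities then give $z_1\cdots z_k=0$, which is impossible.

If $\zeta_d^a+\zeta_d^b=0$, then $d$ is even and $a-b\equiv d/2\pmod d$. When $4\nmid n$, this makes $a-b$ odd, so $f(-1)=0$.
\end{proof}

We need the following result about primes only to construct examples.

\begin{thm}[Zhang \cite{Z}, Maynard \cite{Ma}, Polymath \cite{P}]\label{thm:gaps}
The set $\{0,h_0\}$ is recurrent for some $2\le h_0\le246$. There are recurrent sets of arbitrarily large cardinality.
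\end{thm}

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a dependence is indicated. To prove convergence we freely pass to subsequences along which $p$, $h$ and $\mu$ have finite or infinite limits.

\section{Summable bounds on $P_q(d,n)$}\label{sec:bounds}

Let $I(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{u\cos\theta}\,d\theta=\sum_{j\ge0}(u^2/4)^j/j!^2$. The series, and the inequality $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, give for $u>0$
\begin{equation}\label{eq:I}
I(u)\le e^{u^2/4},\qquad e^{-u}I(u)\le\sqrt{\frac{\pi}{8u}}\le\frac1{\sqrt{2u}}.
\end{equation}

The next lemma is a version of Hal\'asz's device of splitting a system of vectors into bases \cite{H}; see also \cite{FJZ}. The bases used here overlap, and they cover the roots of unity evenly.

\begin{lem}\label{lem:bases}
Let $d\ge2$, and let $\chi$ be a Haar-distributed character of the additive group $\Z[\zeta_d]$. Put $Y=\frac1d\sum_{j=0}^{d-1}\chi(\zeta_d^j)$. Then for $s\ge0$,
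\[
\EE\,e^{s\re Y}\le I\big(s/\varphi(d)\big)^{\varphi(d)} .
\]
\end{lem}
\begin{proof}
For $0\le i<d$, let $Y_i$ be the average of $\chi(\zeta_d^j)$ over $i\le j<i+\varphi(d)$. These powers of $\zeta_d$ form a $\Z$-basis of $\Z[\zeta_d]$, so the values of $\chi$ on them are independent and uniform on the unit circle. Hence $\EE\,e^{s\re Y_i}=I(s/\varphi(d))^{\varphi(d)}$. Since $Y=\frac1d\sum_iY_i$, the claim follows by convexity.
\end{proof}

\begin{prop}\label{prop:single}
Let $d>1$ divide $n$.
\begin{enumerate}
\item For every real $0<D\le\varphi(d)$, we have $P_q(d,n)\le\left(\frac{D}{2v}\right)^{D/2}$.
\item For every $k\ge1$,
\[
\PP[\cP_d,\ |f|=k]\le Z\left(\frac{e\Lambda^2}{2k\varphi(d)}\right)^{k/2}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
If $|z|=1$, then $|1-q+qz|^2=1-2q(1-q)(1-\re z)$, so
\begin{equation}\label{eq:char}
|1-q+qz|\le e^{-q(1-q)(1-\re z)} .
\end{equation}
Fourier inversion and Lemma \ref{lem:bases} give
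\[
P_q(d,n)=\EE\prod_{j=0}^{n-1}\big(1-q+q\chi(\zeta_d^j)\big)\le e^{-v}\,\EE\,e^{v\re Y}\le e^{-v}I\big(v/\varphi(d)\big)^{\varphi(d)} .
\]
The quantity $e^{-v}I(v/D)^D$ is the power mean of order $1/D$ of $e^{-v(1-\cos\theta)}$, and so is non-increasing in $D$. Part 1 now follows from \eqref{eq:I}.

Let $\beta_k=\EE\,Y^k$. This is the probability that $k$ independent uniform $d$th roots of unity have sum zero, so it is non-negative. For $s>0$ we obtain
\[
\frac{\beta_ks^k}{k!}\le\sum_{j\ge0}\frac{\beta_js^j}{j!}=\EE\,e^{sY}\le\EE\,e^{s\re Y}\le e^{s^2/(4\varphi(d))}.
\]
The choice $s^2=2k\varphi(d)$ gives $\beta_k/k!\le(e/(2k\varphi(d)))^{k/2}$. At most $n^k\beta_k/k!$ rows with $k$ ones satisfy $f(\zeta_d)=0$, and each has probability $Zt^k$. This proves part 2.
\end{proof}

Fourier inversion on $\Z$, together with \eqref{eq:I} and \eqref{eq:char}, also gives
\begin{equation}\label{eq:atom}
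\max_k\phi_q(k,m)\le\big(2mq(1-q)\big)^{-1/2}\qquad(m\ge1).
\end{equation}

\section{Comparison of sums of powers of $\phi_q(k,n)$}\label{sec:sums}

Put $\Sigma_a(m)=\sum_k\phi_q(k,m)^a$, so that $P_q(r,n)=\Sigma_r(n/r)$. In a sparse matrix $p$ can be arbitrarily large compared with $\sigma$, and the error in a normal approximation is then too large to be raised to the $p$th power. We use an exact comparison instead.

\begin{lem}\label{lem:mono}
If $a\ge1$ and $1\le m'\le m$, then
\[
\Sigma_a(m)\le\Sigma_a(m')\le(m/m')^{a-1}\Sigma_a(m).
\]
\end{lem}
\begin{proof}
The first inequality follows by convexity from $\phi_q(k,m+1)=(1-q)\phi_q(k,m)+q\phi_q(k-1,m)$. For the second, we use the degree elevation identity for Bernstein polynomials,
\[
\phi_q(k,m)=\frac{m+1-k}{m+1}\,\phi_q(k,m+1)+\frac{k+1}{m+1}\,\phi_q(k+1,m+1).
\]
The two coefficients have sum $\frac{m+2}{m+1}$. By convexity, $\phi_q(k,m)^a$ is at most
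\[
\left(\frac{m+2}{m+1}\right)^{a-1}\left(\frac{m+1-k}{m+1}\,\phi_q(k,m+1)^a+\frac{k+1}{m+1}\,\phi_q(k+1,m+1)^a\right).
\]
When the last bracket is summed over $0\le k\le m$, each $\phi_q(j,m+1)^a$ receives total coefficient $1$. Thus $(m+1)^{a-1}\Sigma_a(m)$ is non-decreasing in $m$. Finally, $\frac{m+1}{m'+1}\le\frac m{m'}$.
\end{proof}

\begin{prop}\label{prop:large}
Suppose that $\sigma\ge\frac12$. Then $P_q(p,n)\ge(11\sigma)^{-(p-1)}$, and for $p<r\le12p$,
\[
\left(\frac1{11\sigma}\right)^{r-p}\le\frac{P_q(r,n)}{P_q(p,n)}\le\left(\frac7\sigma\right)^{r-p}.
\]
\end{prop}
\begin{proof}
The distribution $\phi_q(\cdot,n/p)$ has variance $\sigma^2$. By Chebyshev's inequality, it gives mass at least $\frac34$ to a set of at most $4\sigma+1\le6\sigma$ integers. H\"older's inequality and $p\le2(p-1)$ give
\[
P_q(p,n)\ge(3/4)^p(6\sigma)^{-(p-1)}\ge(11\sigma)^{-(p-1)}.
\]
By Jensen's inequality and Lemma \ref{lem:mono},
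\[
\Sigma_r(n/r)\ge\Sigma_p(n/r)^{\frac{r-1}{p-1}}\ge\Sigma_p(n/p)^{\frac{r-1}{p-1}}\ge(11\sigma)^{-(r-p)}\Sigma_p(n/p).
\]
In the other direction, \eqref{eq:atom} gives $\phi_q(k,n/r)\le\sqrt{r/(2v)}\le\sqrt6/\sigma$. Therefore
\[
\Sigma_r(n/r)\le\Big(\frac{\sqrt6}{\sigma}\Big)^{r-p}\Sigma_p(n/r)\le\Big(\frac{\sqrt6}{\sigma}\Big)^{r-p}\Big(\frac rp\Big)^{p-1}\Sigma_p(n/p).
\]
It remains to note that $(r/p)^{p-1}\le e^{r-p}$ and $e\sqrt6<7$.
\end{proof}

For bounded $\mu$ we need a finer comparison, which is the source of the constant $2/e$.

\begin{prop}\label{prop:small}
Fix $K\ge1$ and suppose that $\mu\le K$.
\begin{enumerate}
\item $W_r=O_K\big((2/e)^{r-p}\,W_p\big)$ for every prime $r\mid n$.
\item $W_p\ge\mu^p$, and $W_p/(1+W_p)=\Theta_K(\min\{1,\mu^p\})$.
\item Suppose that $p\to\infty$, that $\mu\to c>0$, and that $r=p+j$ is a prime divisor of $n$, where $j\ge1$ is fixed. Then
\[
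0<\liminf\frac{W_r}{W_p}\le\limsup\frac{W_r}{W_p}\le\left(\frac2e\right)^j .
\]
If $c<2$, then $W_p\sim(\Lambda/p)^p$ and $W_r/W_p\to(c/e)^j$.
\end{enumerate}
\end{prop}
\begin{proof}
The numbers $b_k=e^{-k}(k+1)^k/k!$ satisfy $b_k/b_{k-1}=(1+1/k)^k/e<1$. Hence
\begin{equation}\label{eq:b}
e^{-k}\frac{y^k}{k!}\le b_1=\frac2e\qquad(k\ge1,\ 0<y\le k+1).
\end{equation}
For real $x\ge p$, put
\[
u_k(x)=\frac{(\Lambda/x)^k}{k!},\qquad\Psi(x)=\max_{k\ge1}u_k(x)^x .
\]
Since $\Lambda/x\le2K$, every maximizing index satisfies $k\le2K$. It also satisfies $\Lambda/x\le k+1$, because $u_{k+1}(x)\le u_k(x)$. Thus $\log\Psi$ is a maximum of finitely many smooth functions, and is locally Lipschitz. Wherever it is differentiable, its derivative is $\log u_k(x)-k$ for a maximizing $k$. By \eqref{eq:b} this is at most $\log(2/e)$, so
\begin{equation}\label{eq:psi}
\Psi(r)\le(2/e)^{r-p}\,\Psi(p).
\end{equation}
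We have $w_k(r)\le u_k(r)$, with equality for $k=1$, and $\sum_{k\ge1}u_k(x)\le e^{2K}u_1(x)$. It follows that
\begin{equation}\label{eq:Wpsi}
W_r\le\Psi(r)\,\frac{\sum_{k\ge1}u_k(r)}{\max_{k\ge1}u_k(r)}\le e^{2K}\Psi(r).
\end{equation}

To finish part 1 we show that $\Psi(p)=O_K(W_p)$. Let $m=n/p\ge p$, and let $k$ be maximizing at $x=p$. If $m\ge4K^2$, then
\[
\frac{w_k(p)}{u_k(p)}=\prod_{i=0}^{k-1}\Big(1-\frac im\Big)\ge1-\frac{2K^2}m\ge e^{-4K^2/m},
\]
so $W_p\ge e^{-4K^2}\Psi(p)$. Otherwise $p<4K^2$, and we use $W_p\ge u_1(p)^p\ge e^{-2Kp}\Psi(p)$.

For part 2, note that $W_p\ge(\Lambda/p)^p\ge\mu^p$. If $\mu\le1$, then $\Lambda/p\le2$ and $pt\le2pq\le2$. Hence $\Psi(p)=(\Lambda/p)^p=\mu^p(1+t)^p\le e^2\mu^p$, and \eqref{eq:Wpsi} gives $W_p=O_K(\mu^p)$. These two bounds prove part 2.

In part 3 we have $q\le\mu/p\to0$ and $n/r\ge p\to\infty$. So for $x\in\{p,r\}$ we have $\Lambda/x\to c$, and $w_k(x)\to c^k/k!$ for each $k$. Let $\gamma=\max_{k\ge1}c^k/k!$, and let $\mathcal M$ be the set of the one or two indices attaining it. There is $\gamma'<\gamma$ such that eventually $u_k(x)\le\gamma'$ for all $k\ge1$ outside $\mathcal M$. These indices contribute at most $e^{2K}(\gamma')^{x-1}$ to $W_x$, whereas each index in $\mathcal M$ contributes $(\gamma+o(1))^x$. Therefore
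\[
W_x\sim\sum_{k\in\mathcal M}w_k(x)^x\qquad(x=p,r).
\]
For fixed $k$, since $p/n\to0$,
\[
\frac{w_k(r)^r}{w_k(p)^p}=w_k(r)^j\prod_{i=0}^{k-1}\left(1-\frac{j/r}{1-ip/n}\right)^{p}\longrightarrow\left(e^{-k}\frac{c^k}{k!}\right)^j .
\]
For $k\in\mathcal M$ we have $c\le k+1$, so this limit lies in $(0,(2/e)^j]$ by \eqref{eq:b}. If $c<2$, then $\mathcal M=\{1\}$. This proves part 3.
\end{proof}

\section{Main theorems}\label{sec:main}

We separate the primes near $p$ from the other divisors by setting
\begin{align*}
T&=\frac1{1+W_p}\sum_{p<r\le12p}W_r,\\
E&=\PP[f\ne0\text{ and }\cP_d\text{ occurs for some composite }d\mid n]+Z\sum_{r>12p}W_r .
\end{align*}
By \eqref{eq:W} and the union bound, $P_q(n)\le(1+T)P_q(p,n)+E$. Every prime occurring in $T$ satisfies $r-p\ge h$, so Propositions \ref{prop:large} and \ref{prop:small} give
\begin{align}
T&\le2(7/\sigma)^h&&\text{if }\sigma\ge14,\label{eq:T1}\\
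T&=O_K\big((2/e)^h\min\{1,\mu^p\}\big)&&\text{if }\mu\le K.\label{eq:T2}
\end{align}

\begin{prop}\label{prop:reduce}
We have $E=O\big((nq+p)^{-1/2}P_q(p,n)\big)$, and hence
\begin{equation}\label{eq:upper}
\rho_q(n)\le1+T+O\big((nq+p)^{-1/2}\big).
\end{equation}
If $nq+p\to\infty$, then $\rho_q(n)=1+T+o(1)$.
\end{prop}
\begin{proof}
Let $\sigma_0$ be a large absolute constant, and suppose first that $\sigma\ge\sigma_0$. Then $nq+p\le3v$, and by Proposition \ref{prop:large},
\begin{equation}\label{eq:inv}
P_q(p,n)^{-1}\le(11\sigma)^{p-1}\le e^{v/2}.
\end{equation}
As in \cite{Mi}, we treat several ranges of divisors separately. Every divisor occurring in $E$ belongs to one of the sets
\begin{align*}
S_0&=\{d\mid n:\varphi(d)>v^3\},\\
S_1&=\{d\mid n:12p\le\varphi(d)\le v^3\},\\
S_2&=\{d\mid n:\varphi(d)<12p,\ d\text{ composite}\}.
\end{align*}
For $r>12p$ we have $ZW_r=\PP[\cP_r,\,|f|\ge3]$. Thus
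\[
E\le\PP[|f|\le2]+\sum_{d\in S_0}\PP[\cP_d,\,|f|\ge3]+\sum_{d\in S_1\cup S_2}P_q(d,n).
\]

The first term is at most $Z(1+\Lambda)^2=O(v^2e^{-v})$. For $d\in S_0$ and $k\ge3$, we have $e\Lambda^2/(2k\varphi(d))\le8v^2/\varphi(d)\le\frac14$. By Proposition \ref{prop:single}(2), the second term is at most
\[
2Z\sum_{d\ge1}\left(\frac{8v^2}{\varphi(d)}\right)^{3/2}=O(v^3e^{-v}).
\]
By \eqref{eq:inv}, both terms are $O(v^{-1/2}P_q(p,n))$.

Next, $|S_1|\le2v^6=2p^6\sigma^{12}\le(2\sigma)^{6p}$. Proposition \ref{prop:single}(1) with $D=12p$ gives
\[
\sum_{d\in S_1}\frac{P_q(d,n)}{P_q(p,n)}\le(2\sigma)^{6p}\Big(\frac6{\sigma^2}\Big)^{6p}(11\sigma)^p=\Big(\frac{11\cdot12^6}{\sigma^5}\Big)^p\le\sigma^{-p}\le v^{-1/2}.
\]

If $S_2$ is non-empty, then $p\le11$ by \eqref{eq:phi}, and so $|S_2|=O(1)$. By \eqref{eq:phi} we may take $D=p$ for $d\in S_2$, which gives $P_q(d,n)\le\sigma^{-p}$. By \eqref{eq:inv}, the ratio of this to $P_q(p,n)$ is $O(1/\sigma)=O(v^{-1/2})$. This proves the bound on $E$ for $\sigma\ge\sigma_0$.

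Now suppose that $\sigma<\sigma_0$. Then $\mu\le K:=2\sigma_0^2$ and $nq+p=O(p)$. By Proposition \ref{prop:small}(1), the primes $r>12p$ contribute $O((2/e)^pP_q(p,n))$ to $E$. For the composite divisors we may assume that $p$ exceeds any given absolute constant, since otherwise $P_q(p,n)\ge Z\ge e^{-2Kp}$ is bounded below. A composite $d\mid n$ has $\varphi(d)\ge p^2/2$. So for $k\ge p$,
\[
\frac{e\Lambda^2}{2k\varphi(d)}\le\frac{2eK^2p}{\varphi(d)}\le\frac{8K^2}{\varphi(d)^{1/2}}\le\varphi(d)^{-1/4}\le\frac14 .
\]
By Lemma \ref{lem:weight} and Proposition \ref{prop:single}(2), the composite divisors contribute at most
\[
2Z\sum_{\varphi(d)\ge p^2/2}\varphi(d)^{-p/8}\le\frac{2\sqrt2\,Z}{p}\sum_{d\ge1}\varphi(d)^{-3/2}=O(Z/p),
\]
where we used $p\ge16$. The bound on $E$ is proved.

Finally, let $nq+p\to\infty$. We must show that $\rho_q(n)\ge1+T-o(1)$. If $\mu\to\infty$, then $T\to0$ by \eqref{eq:T1} and there is nothing to prove. So assume that $\mu\le K$ for some fixed $K$. Then $p\to\infty$. Consider the events $\cP_r\cap\{f\ne0\}$ with $p\le r\le12p$. Their probabilities have sum $(1+T)P_q(p,n)-Z$. If two of them occur, then $|f|$ is divisible by two distinct primes which are at least $p$. Hence the sum exceeds the probability of the union by at most
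\[
12p\,\PP[|f|\ge p^2]\le12pZ\sum_{k\ge p^2}\frac{\Lambda^k}{k!}\le12pZ\sum_{k\ge p^2}\Big(\frac{2eK}{p}\Big)^k=o(Z).
\]
Adding the event $f=0$ and using $Z\le P_q(p,n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The right side in part 2 is $Z(1+\sum_rW_r)$, which lies between $(1+T)P_q(p,n)$ and $(1+T)P_q(p,n)+E$. So part 2 follows from Proposition \ref{prop:reduce}.

For part 1, put $\eta=\min\{\mu^p,\mu^{-1}\}/h$, and suppose first that $\eta\to0$. If $\mu\to\infty$, then $\rho_q(n)\to1$ by \eqref{eq:T1} and \eqref{eq:upper}. Otherwise we may assume that $\mu\le K$. Then $T=O_K(\eta)$ by \eqref{eq:T2}, and \eqref{eq:upper} settles the case $p\to\infty$.

There remains the case where $p$ is constant, so that $\Lambda$ is bounded, and either $\mu\to0$ or $h\to\infty$. If $\mu\to0$, then $\rho_q(n)\le1/Z\to1$. If $h\to\infty$, then eventually $4\nmid n$. By Lemma \ref{lem:weight}, a singular matrix outside $\cP_p$ has $|f|\ge3$, and it lies in $\cP_d$ for some $d>h$. Proposition \ref{prop:single}(2) gives, for large $h$,
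\[
\rho_q(n)-1\le\sum_{d>h}\sum_{k\ge3}\left(\frac{\Lambda^2}{2\varphi(d)}\right)^{k/2}\le\Lambda^3\sum_{d>h}\varphi(d)^{-3/2}\longrightarrow0 .
\]

Conversely, suppose that $\eta\not\to0$. Along a subsequence, $h$ is constant, $\mu\to c\in(0,\infty)$, and $\mu^p$ is bounded away from zero. If $p\to\infty$, then eventually $p+h<p^2$, so $p+h$ is prime, and
\[
T\ge\frac{W_{p+h}}{W_p}\cdot\frac{W_p}{1+W_p}.
\]
This is bounded away from zero by Proposition \ref{prop:small}. Hence $\rho_q(n)\not\to1$ by Proposition \ref{prop:reduce}.

If instead $p$ is constant, put $d=p+h$. The proper divisors of $d$ lie in $\{1,p\}$, so $d$ is prime or $d=p^2$. In both cases the cyclotomic polynomial $\Phi_d$ has coefficients in $\{0,1\}$. The numbers of ones in the classes modulo $d$ are independent, and converge in law to Poisson variables of mean $cp/d>0$. So the event $f\equiv\Phi_d\pmod{x^d-1}$ has probability bounded away from zero. It implies $\cP_d$. It excludes $\cP_p$, because $|f|=d$ is not divisible by $p$ if $d$ is prime, and $f(\zeta_p)=p$ if $d=p^2$. Again $\rho_q(n)\not\to1$.
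\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
By Theorem \ref{thm:main}, formula \eqref{eq:miller} fails exactly when there is an infinite sequence of composite $n$ along which $h$, $\mu$ and $\mu^{-p}$ are all bounded. Here $\mu=n^{1-\alpha}/p$. For $\alpha>1$ there is no such sequence, since $\mu\to0$. For $\alpha=1$ the multiples of $6$ form one.

Let $\alpha<1$ and put $\beta=1/(1-\alpha)$. Along such a sequence $n/p^\beta=\mu^\beta$ is bounded above and away from zero. Thus $p\to\infty$, and $p+h$ is eventually prime. Write $n=p(p+h)m$. Since $p$ is the least prime factor of $n$, either $m=1$ or $m\ge p$. This forces $\beta=2$ or $\beta\ge3$, that is, $\alpha=\frac12$ or $\alpha\ge\frac23$.

Conversely, take large primes $p$ and $p+h_0$ from Theorem \ref{thm:gaps}. If $\beta=2$, let $m=1$. If $\beta\ge3$, let $m$ be a prime in $[p^{\beta-2},2p^{\beta-2}]$. Then $n=p(p+h_0)m$ has least prime factor $p$, and $h\le h_0$. Also $p^\beta\le n\le4p^\beta$, so $1\le\mu\le2$. These integers form the required sequence.
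\end{proof}

The limit can be computed explicitly in such examples. Let $n=p(p+h)$ be a product of two primes with $h>0$ fixed and $p\to\infty$, and let $q=n^{-1/2}$. Then $\mu\to1$ and $\Lambda/p=(p+h)/(\sqrt n-1)$. Proposition \ref{prop:small}(3) gives $W_p\to e^{1+h/2}$ and $W_{p+h}\to e^{1-h/2}$, so
\[
\rho_q(n)\longrightarrow1+\frac{e^{1-h/2}}{1+e^{1+h/2}}.
\]
For $h=2$ the right side is $1+1/(1+e^2)$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume that $n$ is composite. Since $q\sqrt n\le\sqrt{nq}$, the error term in \eqref{eq:upper} is $O(1/(1+q\sqrt n))$. We check the same bound for $T$. If $\sigma<14$, then $q\sqrt n\le\mu=O(1)$, and $T=O(1)$ by \eqref{eq:T2}. If $\sigma\ge14$ and $n$ is odd, then $h\ge2$, so \eqref{eq:T1} gives $T=O(1/(1+\mu))$, which suffices. If $\sigma\ge14$ and $n$ is even, then \eqref{eq:T1} gives $T=O(1/(1+\sqrt{nq}))$, which also suffices.

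Now let $n=pr$ with $r=p+h\le2p$, and let $q\ge n^{-1/2}$. By \eqref{eq:pr},
\[
P_q(n)-P_q(p,n)=Z\sum_{k=1}^{p-1}w_k(r)^r\ge Z(pq)^r\ge Z(p/r)^{r/2}\ge e^{-h}Z .
\]
The left side is smaller than $P_q(r,n)$ by $q^n+Z\le2Z$. It is therefore $\Theta_h(P_q(r,n))$. Moreover, $\sigma^2=rq(1-q)$ lies between $\frac12q\sqrt n$ and $2q\sqrt n$, so $\sigma\ge\frac12$. Proposition \ref{prop:large} now gives $\rho_q(n)-1=\Theta_h(\sigma^{-h})$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Let $\kappa'\ge1$ be the supremum over recurrent sets. Take a recurrent set $H$ with $|H|\ge2$ and a number $c\in(1,2)$. Let $p\to\infty$ through the integers for which $p+H$ consists of primes, and put
\[
n=\prod_{j\in H}(p+j),\qquad q=\frac{cp}{n}.
\]
Then $q\to0$, $nq\to\infty$, $\mu=c$ and $W_p\ge c^p\to\infty$. Propositions \ref{prop:small}(3) and \ref{prop:reduce} give
\begin{equation}\label{eq:example}
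\rho_q(n)\longrightarrow\sum_{j\in H}(c/e)^j .
\end{equation}
Letting $c\to2$ shows that $\kappa\ge\kappa'$.

For the reverse inequality, take a sequence with $nq\to\infty$ and $\rho_q(n)\to\kappa$. We may assume that $n$ is composite and that $\mu\to c\in[0,\infty]$. By Proposition \ref{prop:reduce}, $1+T\to\kappa$. If $c=\infty$ or $c=0$, then $T\to0$ by \eqref{eq:T1} or \eqref{eq:T2}. Otherwise $p\to\infty$. Fix $J\ge1$, and pass to a subsequence along which the set
\[
H=\{0\le j\le J:\ p+j\text{ is a prime divisor of }n\}
\]
is constant. This set is recurrent. Parts 3 and 1 of Proposition \ref{prop:small} give
\[
\kappa\le\sum_{j\in H}(2/e)^j+O_c\big((2/e)^J\big)\le\kappa'+O_c\big((2/e)^J\big).
\]
Letting $J\to\infty$ proves that $\kappa=\kappa'$.

Theorem \ref{thm:gaps} now shows that $\kappa>1$. Put $y=(2/e)^2=0.5413\ldots$. A recurrent set consists of even numbers. It cannot contain all of $6i$, $6i+2$, $6i+4$, because these cover every class modulo $3$. Hence $\kappa\le(1+y)/(1-y^3)<1.84$. If there are infinitely many twin primes, then $\kappa\ge1+y>\frac32$. If not, distinct elements of a recurrent set differ by at least $4$, and $\kappa\le1/(1-y^2)<1.42$.
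\end{proof}

In \eqref{eq:example}, each prime factor of $n$ accounts for a positive proportion of the singularity probability, and by Theorem \ref{thm:gaps} there can be arbitrarily many of them. So the sum in Theorem \ref{thm:main}(2) cannot be restricted to any fixed number of primes.

The results carry over to sparse signed matrices. Let $P_q^+(n)$ be the singularity probability when the entries $0$ are replaced by $-1$.

\begin{cor}
As $n\to\infty$, we have $P_q^+(n)\sim P_q(n)$ uniformly for $0<q\le\frac13$. In particular, Corollary \ref{cor:exp} holds with $P_q^+(n)$ in place of $P_q(n)$.
\end{cor}
\begin{proof}
At an $n$th root of unity $\zeta\ne1$ the signed matrix has eigenvalue $2f(\zeta)$. Its remaining eigenvalue is $2|f|-n$. So the two probabilities agree for odd $n$. For even $n$ they differ by at most $\phi_q(n/2,n)\le(4q(1-q))^{n/2}\le(8/9)^{n/2}$, whereas $P_q(n)\ge\Sigma_2(n/2)\ge1/(n/2+1)$ by the Cauchy--Schwarz inequality.
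\end{proof}

By Theorem \ref{thm:rate}, the least prime accounts for at least a fixed proportion of the singularity probability, uniformly over all Bernoulli distributions. Our last example shows that no such bound holds uniformly over distributions on the positive integers. It applies, for instance, to $n=13\cdot17$, and to infinitely many $n$ by the prime number theorem in progressions.

\begin{prop}
Let $n=pr$, where $p\equiv1$ and $r\equiv2\pmod3$ are primes with $p<r<2p-3$. For every $L$ there is a finite set $A$ of positive integers such that, if the $c_j$ are independent and uniform on $A$, then
\[
\PP[f(\zeta_r)=0]\ge L\,\PP[f(\zeta_p)=0].
\]
\end{prop}
\begin{proof}
In the group $(\Z^3/\Z(1,1,1))^N\cong\Z^{2N}$, let $A_0$ consist of the images of the $3N$ standard basis vectors. They form $N$ triples, each with sum zero. Let $X_m$ be a sum of $m$ independent uniform elements of $A_0$. Choose a homomorphism to $\Z$ which is injective on the set of sums of at most $r$ elements of $A_0$. Let $A$ be a translate of the image of $A_0$ consisting of positive integers. For $a\in\{p,r\}$ and $m=n/a$, the equation $f(\zeta_a)=0$ says that the sums over the classes modulo $a$ are equal. Its probability is therefore $\sum_x\PP[X_m=x]^a$.

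A multiset of $m$ elements of $A_0$ splits uniquely into $j$ complete triples and a remainder containing no complete triple. Its sum determines the remainder, and conversely. Let $N\to\infty$, with constants depending on $n$. There are $\Theta(N^{m-3j})$ remainders of size $m-3j$, and each occurs with probability $\Theta(N^{j-m})$. Hence
\[
\PP[f(\zeta_a)=0]=\sum_{0\le j\le m/3}\Theta\big(N^{m-3j+aj-n}\big).
\]
Since $a>3$, the term $j=\lfloor m/3\rfloor$ dominates. Its exponent is $1+r(p-1)/3-n$ for $a=r$, and $2+p(r-2)/3-n$ for $a=p$. The ratio of the two probabilities is thus $\Theta(N^{(2p-r-3)/3})$, which tends to infinity.
\end{proof}

\end{document}
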